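# Template shape estimation: when does the bias have a finite formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miolane, Holmes and Pennec showed that the Fréchet mean of noisy shapes misses the template by $-\frac{\sigma^2}{2}H+O(\sigma^4)$, where $\sigma$ is the noise level and $H$ is the mean curvature vector of the template's orbit. We determine how far this expansion can be continued for every compact group acting linearly and isometrically on a finite-dimensional Euclidean space, with isotropic Gaussian noise and a principal template.

The answer depends on the Euler characteristic of the principal orbit. If it is nonzero, the bias is a polynomial in $\sigma^2$ up to an exponentially small error. If it is zero, then at almost every template every coefficient is nonzero and the series diverges. In that case no correction analytic in the estimate and in $\sigma$ removes the bias to all orders. The remainder $O(\sigma^4)$ is sharp at almost every template, unless the identity component of the group has the orbits of an adjoint action.

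## Introduction

Anatomists average skulls, structural biologists average molecules, and signal analysts average waveforms. In each case the objects are first brought into a common pose. This step also aligns part of the measurement noise, and the aligned noise survives averaging. The estimated template therefore keeps a bias, however large the sample.

Miolane, Holmes and Pennec [1] identified its leading term:
$$\operatorname{Bias}=-\frac{\sigma^2}{2}H(Y)+O(\sigma^4).\tag{1}$$
They then corrected the bias by simulation. Could a better formula do the same job? The remainder in (1) might be smaller than stated, or finitely many further terms might exhaust the bias, or the full series might converge. We settle all three possibilities for linear actions.

### Related work

**Shapes of landmarks.** The consistency of Procrustes means is studied in [2, 3, 4]. For two landmarks the estimate is the mean of a noncentral chi distribution [5], whose expansion is classical.

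**General group actions.** Devilliers, Allassonnière, Trouvé and Pennec proved inconsistency in Hilbert spaces and found the behaviour of the bias at large noise [6, 7]. More recent work concerns pure noise or weak signals aligned to a fixed reference [8, 9]. For general actions at small noise, we know of no result on the terms beyond (1).

**Even multiplicities.** Calogero–Moser operators with integer parameters have terminating expansions, a fact tied to Huygens' principle. Our proof of termination adapts an invariant-space argument of Chalykh, Feigin and Veselov [10, §3]. For adjoint actions, the exactness of (1) can also be read off from the description of Brownian motion in a Weyl chamber as an $h$-transform [11]. Our main work is the converse, which must handle curved shape spaces and a nonlinear equation for the mean.

**Tools.** We use the classifications of Gorodski and Lytchak [12] and of Straume [13]. We control denominators by Eisenstein's classical substitution. Deducing factorial growth from factorial divisibility is in the spirit of André's arithmetic Gevrey series [14].

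### Contributions and outline

**Contributions.** First, we show for linear actions that the bias series either terminates or diverges at almost every template, according to the Euler characteristic of the orbit. Second, we find all linear actions for which the remainder in (1) can be improved, and all for which an analytic correction exists. Third, we show that no coefficient vanishes identically on a curved manifold whose isotropy groups do not all have the same rank.

**Outline.** Section 1 defines the series and Section 2 states the results on the bias. Section 3 treats its correction, and Section 4 gives applications. The proofs for Section 2 are in the appendices.

## 1. Geometric setting

### 1.1. Two running examples

Fix one landmark at the origin and observe a second one with noise. The shape is the distance $r$ between them. In the *plane example*, $SO(2)$ acts on $\mathbb R^2$ and the orbits are circles. In the *space example*, $SO(3)$ acts on $\mathbb R^3$ and the orbits are spheres.

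### 1.2. Generative model and estimator

A Lie group $G$, with identity component $G^\circ$, acts properly and isometrically on a complete connected Riemannian manifold $M$ of dimension $m$. The shape space is $Q=M/G$, with distance $d_Q$. We call the action *linear* if $M=\mathbb R^m$ and $G$ is a closed subgroup of $O(m)$.

A point is *regular* if its orbit has the maximal dimension, denoted $p$. It is *principal* if its isotropy group is minimal up to conjugacy. Principal points are regular and form a dense open set of full measure. Their shapes form a manifold $Q^*$. We write $N_Y$ for the normal space to the orbit at $Y$.

The data follow the model of [1]:
$$X=\operatorname{Exp}(g\cdot Y,\sigma\epsilon).$$
Here the template $Y$ is principal, and $\epsilon$ is a standard Gaussian vector of $T_{g\cdot Y}M$ given $g$. The law of the shape of $X$ does not depend on $g$, so we take $g=e$.

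Let $\hat Y_\sigma$ be any global minimizer of $Z\mapsto\mathbb E\,d_Q(Z,X)^2$. This is the template estimate for an infinite sample. For small $\sigma$, its bias is
$$\operatorname{Bias}_\sigma(Y)=\operatorname{Log}_Y\hat Y_\sigma\in N_Y .$$

### 1.3. The bias series

Near a regular point $Y$ the orbits form a foliation. For $Z$ and $X$ close to $Y$, let $\eta(Z,X)$ be half the squared distance from $X$ to the local leaf through $Z$. This function is smooth, and it is analytic for linear actions. For small $y\in N_Y$, put
$$\eta_j(y)=\frac1{2^jj!}\,\Delta_\xi^{\,j}\,\eta(\operatorname{Exp}_Yy,\operatorname{Exp}_Y\xi)\Big|_{\xi=0},$$
where $\Delta_\xi$ is the Euclidean Laplacian of $T_YM$. A geodesic normal to one orbit is normal to every orbit it meets, so $\eta_0(y)=|y|^2/2$.

The critical point equation of $\sum_j t^j\eta_j$ is
$$y=-\sum_{j\ge1}t^j\,\nabla\eta_j(y).\tag{2}$$
It has a unique formal solution $y=\sum_{k\ge1}b_k(Y)t^k$.

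Each $b_k$ is a smooth vector field on the regular set. It depends only on the metric and on the orbits of $G^\circ$. It is therefore equivariant under every isometry that permutes these orbits.

Lemma B.1 shows that, for principal $Y$ and every $J$,
$$\operatorname{Bias}_\sigma(Y)=\sum_{k=1}^{J}b_k(Y)\sigma^{2k}+O(\sigma^{2J+2}).\tag{3}$$
For linear actions, (1) says that $b_1=-H/2$.

## 2. Quantification of the bias at every order

### 2.1. The series on the examples

For $SO(d)$ acting on $\mathbb R^d$, the estimated distance is $\mathbb E|X|$, and
$$b_k=\frac{\Delta^kr}{2^kk!}=\frac{r^{1-2k}}{2^kk!}\prod_{i=0}^{k-1}(1-2i)(d-1-2i).$$
In the plane example, the series is
$$\frac{\sigma^2}{2r}+\frac{\sigma^4}{8r^3}+\frac{3\sigma^6}{16r^5}+\cdots,$$
and it diverges. In the space example it consists of the single term $\sigma^2/r$. The circle has Euler characteristic $0$ and the sphere has Euler characteristic $2$. This distinction decides the general linear case.

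### 2.2. The series in the general case

For a linear action, let $\chi$ be the Euler characteristic of a principal orbit.

**Theorem 2.1.** *Consider a linear action with $\chi\ne0$. Then $b_k=0$ for $k>p/2$. For every principal $Y$ there is $c>0$ such that, as $\sigma\to0$,*
$$\operatorname{Bias}_\sigma(Y)=\sum_{1\le k\le p/2}b_k(Y)\sigma^{2k}+O(e^{-c/\sigma^2}).$$

*Proof.* See Appendix C, where (6) gives the coefficients explicitly.

**Theorem 2.2.** *Consider a linear action with $\chi=0$. For every compact set $B$ of principal templates with positive Lebesgue measure, there are $c,C>0$ such that*
$$c^k\,k!\ \le\ \max_{Y\in B}|b_k(Y)|\ \le\ C^k\,k!\qquad\text{for all }k\ge1 .$$
*For almost every $Y$, all the $b_k(Y)$ are nonzero and $\limsup_k(|b_k(Y)|/k!)^{1/k}>0$. For such $Y$, the series diverges at every $\sigma>0$.*

*Proof.* See Appendix D.

The proof zooms in on a singular orbit until the action becomes one of four models. Each model has a symmetric template at which (2) is linear. There, $2^kk!\,b_k$ is a rational multiple of the template, and the multiple is congruent to $p^k$ modulo $2$. The orbit dimension is odd in all four models, so $b_k\ne0$. Divisibility then forces $b_k$ to be factorially large.

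**Theorem 2.3.** *Consider a linear action. Suppose that $G^\circ$ has, up to a linear isometry, the same orbits as the adjoint action of a compact connected Lie group on its Lie algebra. Then, for every principal $Y$, there is $c>0$ such that*
$$\operatorname{Bias}_\sigma(Y)=-\frac{\sigma^2}2H(Y)+O(e^{-c/\sigma^2}).$$
*For every other linear action, the remainder in (1) has exact order $\sigma^4$ at almost every $Y$.*

The *rank* of a compact group is the dimension of its maximal tori.

**Theorem 2.4.** *Let $M$ be any manifold as in Section 1.2. Suppose that some isotropy group has larger rank than the principal one. Then, for each $k\ge1$, the coefficient $b_k$ is nonzero on a nonempty open set of principal templates.*

*Proof of Theorems 2.3 and 2.4.* See Appendix E.

### 2.3. Limitations and extensions

**Beyond almost every template.** Theorem 2.2 allows a null set of exceptional templates, which we do not describe.

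**Beyond linear actions.** Theorem 2.4 covers the action of $SO(2)$ on $S^2$ studied in [1]. On curved manifolds we prove neither divergence nor a converse.

**Beyond a fixed model.** The noise is isotropic and Gaussian throughout. Our constants are not uniform in the dimension or near singular shapes.

## 3. Correction of the bias by a formula

Consider a linear action and a principal shape $Y_0$. An *analytic correction near $Y_0$* is a real analytic map $\Psi$ from a neighbourhood of $(Y_0,0)$ in $Q^*\times\mathbb R$ to $Q^*$ such that
$$d_Q\big(\Psi(\hat Y_\sigma,\sigma),Y\big)=O(\sigma^J)\quad\text{for every }J\text{ and every }Y\text{ near }Y_0 .$$
Natural candidates include finite sums of curvature terms, implicit schemes built from such sums, and the mean curvature flow of the orbit run for time $\sigma^2/2$.

**Theorem 3.1.** *For a linear action, an analytic correction near $Y_0$ exists if and only if $\chi\neq0$. In that case there is one whose error is exponentially small in $1/\sigma^2$.*

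*Proof.* Suppose that $\chi\ne0$. The finite sum $Y+\sum_kb_k(Y)\sigma^{2k}$ defines an analytic map on shapes, equal to the identity at $\sigma=0$. Take for $\Psi(\cdot,\sigma)$ its local inverse, and apply Theorem 2.1.

Conversely, let $\Psi$ be an analytic correction. Then $\Psi(\cdot,0)$ is the identity, so $\Psi(\cdot,\sigma)$ has a local inverse $\Gamma(\cdot,\sigma)$, analytic in both variables. We get $d_Q(\hat Y_\sigma,\Gamma(Y,\sigma))=O(\sigma^J)$ for all $J$.

By (3), the bias series is the Taylor series of the analytic function $\sigma\mapsto\operatorname{Log}_Y\Gamma(Y,\sigma)$. It thus has positive radius of convergence on an open set of templates. Theorem 2.2 then gives $\chi\ne0$. ∎

This obstruction does not apply to simulation with Gaussian noise, such as the bootstrap procedures of [1], which need not be analytic at $\sigma=0$.

## 4. Applications

### 4.1. Procrustes analysis of forms

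After centring, $\ell+1$ landmarks in $\mathbb R^d$, $d\ge2$, give the action of $SO(d)$ on $(\mathbb R^d)^\ell$. The principal isotropy group is $SO(d-\ell)$, or is trivial if $\ell\ge d-1$. By fact (F1) below, $\chi\ne0$ exactly when $\ell=1$ and $d$ is odd.

With three or more landmarks, the series of the Procrustes mean form therefore diverges at almost every template, in every dimension $d\ge2$.

### 4.2. Spectra of matrices

Conjugation of Hermitian matrices is an adjoint action. With the norm $|X|^2=\operatorname{tr}X^2$ and distinct template eigenvalues, the bias of $\lambda_i$ is
$$\sigma^2\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}$$
up to an exponentially small term. For real symmetric matrices of size at least two, such as diffusion tensors, the principal isotropy group is finite and Theorem 2.2 applies.

### 4.3. Translated signals

For continuous translations of band-limited periodic signals or images, a principal orbit of positive dimension is a torus. Theorem 2.2 applies again.

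## Conclusion

For linear actions, the curvature of the orbit gives the first term of the bias, and the topology of the orbit decides whether the series ends. Formula (1) is exact to all orders only for actions with adjoint orbits. In Procrustes analysis of forms with three or more landmarks, no finite or convergent series extends it to all orders.

## Appendix A. Notation and cited results

The *cohomogeneity* of a representation is the codimension of its principal orbits. The *corank* of a subgroup is the rank of the group minus the rank of the subgroup. The *slice representation* at $x$ is the linear action of $G_x^\circ$ on $N_x$. A representation is *polar* if it has a *section*, that is, a subspace $\Sigma$ that meets every orbit, always orthogonally. Constants $c,C>0$ may change from line to line.

**(F1)** For compact groups $L\subset K$, the Euler characteristic of $K/L$ is nonzero if and only if $L$ has corank zero [15]. Also, $\dim K/L$ has the parity of the corank, since roots come in pairs.

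**(F2)** A polar representation of a connected group has the same orbits as the isotropy representation of a symmetric space [16]. Its structure is as follows [17].

- The non-regular points of $\Sigma$ form finitely many hyperplanes, the *walls*. We choose one unit normal $\alpha$ for each.
- At a generic point of a wall, the orbit dimension drops by an integer $m_\alpha\ge1$, and $\sum_\alpha m_\alpha=p$.
- The reflection in a wall permutes the walls and preserves the multiplicities $m_\alpha$.
- On invariant functions, the Laplacian restricts to
$$\mathcal L=\Delta_\Sigma+\sum_\alpha\frac{m_\alpha}{\langle\alpha,z\rangle}\,\partial_\alpha .\tag{4}$$

All the $m_\alpha$ equal $2$ exactly when the orbits are those of an adjoint action [18, Ch. VI]. Every representation of cohomogeneity at most two is polar.

**(F3)** Let a connected compact group of rank at least two act linearly and effectively. Suppose that the representation is not polar, but that its slice representations at all nonzero vectors are polar. Then it has cohomogeneity $3$, $4$ or $6$, or it is $Sp(n)U(1)$ on $\mathbb C^{2n}\oplus\mathbb C^{2n}$, $n\ge2$, which has cohomogeneity $5$ [12, Theorems 1.3 and 1.4].

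**(F4)** The irreducible non-polar representations of connected compact groups with cohomogeneity $3$ are [13]:

- $SO(2)\times Spin(9)$ on $\mathbb R^2\otimes\mathbb R^{16}$;
- $U(2)\times Sp(n)$ on $\mathbb C^2\otimes_{\mathbb C}\mathbb C^{2n}$, for $n\ge2$;
- $SU(2)\times Sp(n)$ on $\operatorname{Sym}^3\mathbb C^2\otimes_{\mathbb H}\mathbb C^{2n}$, for $n\ge2$.

**(F5)** Let $B\subset\mathbb R^m$ be compact with positive measure, and let $\Omega\subset\mathbb C^m$ be bounded. There is $C$ such that every polynomial $P$ satisfies
$$\sup_\Omega|P|\le C^{\deg P}\sup_B|P| .$$
This is the Remez inequality of [19], followed by Bernstein's lemma in each variable.

## Appendix B. Preliminaries

### B.1. The series describes the global Fréchet mean

**Lemma B.1.** *Expansion (3) holds at every principal $Y$.*

*Proof.* The triangle inequality in $L^2$ and the minimality of $\hat Y_\sigma$ give $d_Q(\hat Y_\sigma,Y)\le2\sigma\sqrt m$.

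Since $Y$ is principal, $G_Y$ fixes $N_Y$. By the slice theorem, $y\mapsto\operatorname{Exp}_Yy$ parametrizes a neighbourhood of $Y$ in $Q$, and $d_Q^2/2=\eta$ near $(Y,Y)$. The event that $X$ leaves a fixed neighbourhood of $Y$ contributes $O(e^{-c/\sigma^2})$ to the Fréchet function. Taylor's formula thus gives, uniformly for small $y\in N_Y$,
$$\tfrac12\,\mathbb E\,d_Q(\operatorname{Exp}_Yy,X)^2=\sum_{j\le I}\sigma^{2j}\eta_j(y)+O(\sigma^{2I+2}).$$

For small $\sigma$, the sum has Hessian at least $\frac12\mathrm{Id}$. Its critical point $y_I$ is smooth in $\sigma^2$, with first Taylor coefficients $b_1,\dots,b_I$. Strong convexity yields $|\operatorname{Bias}_\sigma(Y)-y_I|^2=O(\sigma^{2I+2})$. Take $I=2J+1$. ∎

### B.2. Denominators and an upper bound

**Lemma B.2.** *Let $\mathcal R$ be an integral domain and $0\ne\delta\in\mathcal R$. Let $\Lambda$ be a nonsingular matrix such that $\Lambda$ and $\delta\Lambda^{-1}$ have entries in $\mathcal R$. Let $E(\theta,v)$ be a vector of power series over $\mathcal R$, with no constant term and no term linear in $\theta$ alone. Then the formal solution of*
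$$\Lambda\theta+E(\theta,v)=0,\qquad\theta(0)=0,$$
*is a power series over $\mathcal R$ in the variables $v/\delta^2$.*

*Proof.* Put $\theta=\delta\theta'$ and $v=\delta^2v'$. Each monomial of $E$ acquires a factor $\delta^2$. The equation becomes $\theta'=-(\delta\Lambda^{-1})(E/\delta^2)$, which is solved over $\mathcal R$ by iteration. ∎

**Lemma B.3.** *Consider a linear action with $p\ge1$. Choose $A_1,\dots,A_p$ in the Lie algebra such that $D(Y)=\det\langle A_iY,A_jY\rangle$ is not identically zero. Then $P_k=D^{9k}b_k$ is a polynomial map of degree at most $18pk$. On each compact set of regular points, $|b_k|\le C^kk!$.*

*Proof.* Where $D(Y)\neq0$, the function $\eta(Y+u,Y+v)$ is the critical value near $\theta=0$ of
$$\tfrac12\big|Y+v-e^{\sum\theta_iA_i}(Y+u)\big|^2 .$$
Apply Lemma B.2 to the critical point equation, with $\mathcal R=\mathbb R[Y]$, $\Lambda=(\langle A_iY,A_jY\rangle)$ and $\delta=D$. It shows that the Taylor coefficients of $\eta$ of degree $n$ lie in $D^{-2n}\mathcal R$.

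The orthogonal projector onto $N_Y$ has entries in $D^{-1}\mathcal R$. Write (2) as an equation for $y\in\mathbb R^m$ using this projector. The coefficient of $t^jy^\beta$ then lies in $D^{-(3+4j+2|\beta|)}\mathcal R$.

Substitute $t=D^9t'$ and $y=D^2y'$. In the equation for $y'$, the coefficient of $t'^jy'^\beta$ lies in $D^{5j-5}\mathcal R\subset\mathcal R$. Hence $D^{9k}b_k$ is polynomial. By scaling, $b_k$ is homogeneous of degree $1-2k$, which gives the degree bound.

By Cauchy's estimates, the coefficient of $t^jy^\beta$ in (2) is at most $C^{j+|\beta|}j!$, locally uniformly in $Y$. The norm
$$\Big\|\sum_k a_kt^k\Big\|=\sum_k|a_k|\rho^k/k!$$
is submultiplicative. On the set where each coordinate satisfies $\|y_i\|\le1/(2C)$, the right side of (2) has norm and Lipschitz constant $O(\rho)$. For small $\rho$ it has a fixed point in that set, which proves the upper bound. ∎

### B.3. Passing to a slice

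**Lemma B.4.** *Let $x\in M$, and let $b_k^x$ be the coefficients of the slice representation at $x$. Let $y\in N_x$ be regular for this representation. Then $\operatorname{Exp}_x(sy)$ is regular for small $s>0$, and in normal coordinates at $x$,*
$$\lim_{s\to0^+}s^{2k-1}\,b_k(\operatorname{Exp}_x(sy))=b_k^x(y).\tag{5}$$

*Proof.* Choose $A_i\in\mathfrak g_x$ such that the $A_iy$ form a basis of $\mathfrak g_x\cdot y$. Choose a basis $A'_j$ of a complement of $\mathfrak g_x$ in $\mathfrak g$. By the slice theorem, these are $p$ elements in all.

Pull everything back by $z\mapsto\operatorname{Exp}_x(sz)$, and divide the metric by $s^2$. As $s\to0$, the following hold smoothly on compact sets:

- the metric tends to the Euclidean metric of $T_xM$;
- the vector fields of the $A_i$ remain the linear fields of the isotropy representation;
- the vector fields of the $sA'_j$ tend to constant fields spanning $T_x(G\cdot x)$.

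The limiting fields are independent at $y$, which proves regularity. Their flows parametrize the local leaves. The limiting leaves are products of $T_x(G\cdot x)$ with the leaves of the slice representation.

By the implicit function theorem, the rescaled $\eta$ converges smoothly near $(y,y)$ to the function $\eta$ of the slice, evaluated on the $N_x$ components. Each $b_k$ depends continuously on finitely many derivatives of $\eta$ and of the metric. Finally, the rescaling multiplies the coordinates of $b_k$ by $s^{2k-1}$. ∎

### B.4. Full rank implies polarity

**Lemma B.5.** *If the principal isotropy group of a representation of a connected compact group $K$ has corank zero, then the representation is polar and all the $m_\alpha$ are even. For each principal $Y$, the space $N_Y$ is a section.*

*Proof.* Let $T\subset K_Y$ be a maximal torus of $K$, and let $\Sigma$ be its fixed space. For $z\in\Sigma$, the tangent space $\mathfrak k\cdot z$ is a quotient of the $T$-module $\mathfrak k/\mathfrak t$. It has no nonzero fixed vector, so it is orthogonal to $\Sigma$.

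In particular $\Sigma\subset N_Y$. Equality holds because $K_Y$ fixes $N_Y$. A normal space meets every orbit, so $\Sigma$ is a section.

Every isotropy group contains a principal one, and so has corank zero. All orbits have even dimension by (F1), hence each $m_\alpha$ is even. ∎

## Appendix C. Proof of Theorem 2.1: termination

### C.1. The coefficients

By (F1) and Lemma B.5, $\Sigma=N_Y$ is a section for $G^\circ$. For $X$ near $Y$, let $R(X)$ be the point where the local leaf of $X$ meets $\Sigma$. The map $R$ is analytic.

The leaves meet $\Sigma$ orthogonally, so $\eta(Z,X)=\frac12|Z-R(X)|^2$ for $Z\in\Sigma$ near $Y$. Equations (2) and (4) give
$$b_k(Y)=\frac{\Delta^kR(Y)}{2^kk!}=\frac{(\mathcal L^kz)(Y)}{2^kk!},\tag{6}$$
where $z$ denotes the identity map of $\Sigma$. If there are no walls, then $p=0$ and all the $b_k$ vanish.

### C.2. A bound on the poles

Let $\mathcal F$ be the space of rational functions $f$ on $\Sigma$ whose denominators are products of the forms $\langle\alpha,z\rangle$, and which satisfy two conditions at every wall. With respect to the reflection in that wall:

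- the even part of $f$ has no pole on the wall;
- the odd part of $f$ has a pole of order at most $m_\alpha-1$.

We claim that $\mathcal L\mathcal F\subset\mathcal F$. Put $s=\langle\alpha,z\rangle$ and write
$$\mathcal L=\Big(\partial_s^2+\frac{m_\alpha}s\partial_s\Big)+\mathcal L'.$$
Both parts commute with the reflection. The operator $\mathcal L'$ has order at most one in $\partial_s$, and its coefficients have no pole on this wall.

If $f$ is even and has no pole, then $\partial_sf/s$ has no pole, and neither does $\mathcal Lf$.

If $f$ is odd, it has an expansion $s^{1-m_\alpha}f_0+s^{3-m_\alpha}f_1+\cdots$, because $m_\alpha$ is even. The bracket annihilates the first term, and it sends the others to terms with poles of order at most $m_\alpha-1$. The function $\mathcal L'f$ has a pole of order at most $m_\alpha$. Since it is odd, that order is at most $m_\alpha-1$. This proves the claim.

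Polynomials belong to $\mathcal F$. Therefore $\prod_\alpha\langle\alpha,z\rangle^{m_\alpha-1}\mathcal L^kz$ is polynomial. It is homogeneous of degree
$$\sum_\alpha(m_\alpha-1)+1-2k,$$
which is at most $p-2k$ when there is at least one wall. So $b_k=0$ for $k>p/2$.

### C.3. The remainder

By Pizzetti's formula, the mean of the analytic map $R$ over a small sphere of radius $s$ about $Y$ is
$$\sum_k\gamma_ks^{2k}\Delta^kR(Y),\qquad\text{where }\ \gamma_k\,\mathbb E|\epsilon|^{2k}=\frac1{2^kk!}.$$
Here the sum is finite. For small fixed $r$, we deduce that
$$\mathbb E\big[(R(X)-Y)\mathbf 1_{\sigma|\epsilon|\le r}\big]=\sum_kb_k\sigma^{2k}+O(e^{-c/\sigma^2}).$$
Consequently, uniformly for small $y\in\Sigma$,
$$\mathbb E\,d_Q(Y+y,X)^2=\Big|y-\sum_kb_k\sigma^{2k}\Big|^2+a(\sigma)+O(e^{-c/\sigma^2}),$$
where $a(\sigma)$ does not depend on $y$. The global minimizers are close to $Y$, as in Lemma B.1, and the theorem follows. ∎

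## Appendix D. Proof of Theorem 2.2: factorial growth

### D.1. Reduction to four models

**Lemma D.1.** *Suppose that some isotropy group of the action on $M$ has larger rank than the principal one. Then some slice representation is the sum of a trivial representation and a nonzero representation $V$ with the same orbits as one of the following:*

- **(a)** *$U(n)$ on $\mathbb C^n$;*
- **(b)** *$U(1)$ on $\mathbb C^n$, with nonzero weights;*
- **(c)** *$SU(2)$ on a sum of spaces $\operatorname{Sym}^n\mathbb C^2$, each with $n$ odd;*
- **(d)** *$SO(2n)$ on $\mathbb C^{2n}=\mathbb R^{2n}\oplus\mathbb R^{2n}$, with $n\ge2$.*

*Proof.* Among the points whose isotropy group has larger rank than the principal one, choose $x$ with $\dim G_x$ minimal. Let $V$ be the orthogonal complement in $N_x$ of the vectors fixed by $G_x^\circ$. It is nonzero, since $x$ is not regular. Let $K$ be the image of $G_x^\circ$ in $O(V)$.

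By the slice theorem and minimality, the groups $K_v$ with $v\ne0$ all have the same positive corank. So $V$ has no zero weight, and $\dim V$ is even. A vector in a real weight space is fixed by a subtorus of codimension one. Hence:
$$\text{every nonzero }v\in V\text{ has an isotropy group of corank exactly one.}\tag{7}$$
By (F1), all nonzero orbits have odd dimension, so the cohomogeneity is odd. By Lemma B.5, the slice representations at nonzero vectors are polar.

*Rank one.* If $K$ has rank one, the absence of zero weights gives (b) or (c).

*The polar case.* If $V$ is polar, then $\sum m_\alpha$ is odd, so some $m_\alpha$ is odd. A generic point of that wall has an orbit of even dimension, and must be $0$. The section is thus a line, which gives (a).

From now on, $K$ has rank at least two and $V$ is not polar. By (F3), either $K=Sp(n)U(1)$ or the cohomogeneity is $3$.

*Four exclusions.* Consider $Sp(n)U(1)$ and the three families of (F4). Under the factor $Sp(n)$ or $Spin(9)$, the space $V$ is two copies of $\mathbb H^n$ or of $\mathbb R^{16}$. The principal isotropy group therefore contains $Sp(n-2)$ or $SU(3)$, respectively.

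Counting dimensions shows that this subgroup has codimension zero in the principal isotropy group, except for $U(2)\times Sp(n)$, where the codimension is one. In all four cases the corank is $3$, contradicting (7).

*The reducible case.* There remains $V=V_1\oplus V_2$ of cohomogeneity $3$. If the cohomogeneities of $V_1$ and $V_2$ added up to $3$, the orbits would be products of orbits of polar representations, and $V$ would be polar. So $K$ is transitive on the unit sphere of each $V_i$.

For a line $\ell$ spanned by a weight, let $T_\ell$ be the subtorus on which $\ell$ vanishes. By (7), it is conjugate to a maximal torus of the principal isotropy group. All such lines are therefore conjugate under the Weyl group $W$. Fix one of them.

The fixed space of $T_\ell$ in $V_i$ is nonzero and has even dimension. The tangent space to its unit sphere at $v$ is $(\mathfrak k\cdot v)^{T_\ell}=\mathfrak k^{T_\ell}\cdot v$. So the centralizer of $T_\ell$ is transitive on this sphere, and it acts through a group of rank one. The fixed space is thus $\mathbb C$ or $\mathbb H$, with a single pair of weights $\pm\mu_i$. It follows that the weights of $V_i$ are $\pm W\mu_i$, and they all have the same length.

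The weights of $V$ span a space of dimension at least two, so some root $\lambda$ of $K$ is not orthogonal to $\ell$. Choose signs so that $\langle\mu_i,\lambda\rangle>0$ for both $i$. Then $\mu_i-\lambda$ is a weight of $V_i$, and equality of lengths gives
$$2\langle\mu_i,\lambda\rangle=|\lambda|^2 .$$
Hence $\mu_1=\mu_2$, and the irreducible real representations $V_1$ and $V_2$ are equivalent.

Thus $K$ lies in $SO(V_1)$ acting diagonally on $V_1\oplus V_1$. Both groups are connected and have cohomogeneity $3$, so they have the same orbits. This is (d). ∎

### D.2. The lower bound in the models

**Lemma D.2.** *Each of the models (a)–(d) has a regular point $Y$ such that $|b_k(Y)|\ge c^kk!$ for some $c>0$ and all $k\ge1$.*

*Proof.* In this proof, $m$ and $p$ refer to the model.

**Step 1: a linear equation.** Each model is a complex representation. Let $Y$ be a unit highest weight vector of one irreducible summand. It is regular, and $p$ equals $2n-1$, $1$, $3$ or $4n-3$, respectively. In particular $p$ is odd.

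Consider the group generated by the maximal torus and by the unit scalars acting separately on each summand. It permutes the orbits. The stabilizer of $Y$ in this group fixes only the line $\mathbb CY$, so $b_k(Y)\in\mathbb CY$ by equivariance. Since $iY$ is tangent to the orbit, $b_k(Y)\in\mathbb RY$.

Let $\kappa(x)$ be the maximum of the real inner product $\langle z,x\rangle$ over $z$ in the local leaf of $Y$. For $\rho$ near $1$,
$$\eta(\rho Y,x)=\tfrac12(\rho^2+|x|^2)-\rho\,\kappa(x).$$
The component of (2) along $Y$ now gives
$$b_k(Y)=a_kY,\qquad a_k=\frac{\Delta^k\kappa(Y)}{2^kk!}.\tag{8}$$
Also $\kappa(Y)=1$ and $\Delta\kappa(Y)=p$, because the Hessian of $\eta(Y,\cdot)$ at $Y$ is the projector onto $N_Y$.

**Step 2: integral coordinates.** There are complex coordinates $x_0,x_1,\dots$ such that $Y=(1,0,\dots,0)$ and $|x|^2=\sum_i|x_i|^2/w_i$, with positive integers $w_i$. They can be chosen so that the orbit near $Y$ consists of unit vectors on the complex lines through the points $(w_iu_i(\zeta))_i$, where $\zeta$ is a small complex vector:

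| Model | $w_i$ | $u(\zeta)$ |
|---|---|---|
| (a) | $1$ | $(1,\zeta_1,\dots,\zeta_{n-1})$ |
| (b) | $1$ | $(1,0,\dots,0)$, with no parameter |
| (c) | $\binom ni$ in the summand of $Y$, and $1$ elsewhere | $(1,\zeta,\dots,\zeta^n,0,\dots,0)$ |
| (d) | $1$ | $\big(1,\zeta_1,\dots,\zeta_{2n-2},-\sum_{j<n}\zeta_j\zeta_{j+n-1}\big)$ |

In (c), the orbit consists of the $n$th powers of unit linear forms. In (d), it consists of the unit null vectors of the complex quadratic form, written in a unitary basis of weight vectors.

Maximizing over the phase shows that $F=\kappa^2$ is the critical value in $\zeta$ of $f/q$, where
$$f=\Big|\sum_ix_i\overline{u_i(\zeta)}\Big|^2,\qquad q=\sum_iw_i|u_i(\zeta)|^2=1+\nu|\zeta|^2+O(|\zeta|^4).$$
Here $\nu=n$ in (c), and $\nu=1$ otherwise. Thus $\nu$ is odd.

Let $\xi_a$ be the real coordinates of $x-Y$, so that $\Delta=\sum_aw_a\partial_a^2$. In real coordinates, $f$ and $q$ are sums of squares of integer polynomials. Their first derivatives therefore have even coefficients.

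The critical point equation
$$\tfrac12\big(q\nabla_\zeta f-f\nabla_\zeta q\big)=0$$
thus has integer coefficients, and its part linear in $\zeta$ alone is $-\nu\zeta$. By Lemma B.2, the critical point is an integer power series in $\xi/\nu^2$. So is $F$, whose constant term is $1$.

Put $\mathcal O=\mathbb Z[1/\nu][[\xi]]$. We obtain two facts.

- The series $F$ is a unit of $\mathcal O$. Moreover $\partial_aF\in2\mathcal O$, since $\partial_aF$ is $\partial_af/q$ evaluated at the critical point.
- The Taylor coefficients $\kappa_\beta$ of $\kappa=\sqrt F$ lie in $(4\nu^2)^{-|\beta|}\mathbb Z$, since $4^j\binom{1/2}{j}$ is an integer.

**Step 3: parity.** Put $e_a=\partial_aF/(2F)\in\mathcal O$. Then $\partial_a\kappa=e_a\kappa$, and
$$h:=\frac{\Delta\kappa}{\kappa}=\sum_aw_a(\partial_ae_a+e_a^2)\in\mathcal O .$$
For any $\varphi\in\mathcal O$,
$$\Delta(\kappa\varphi)=\kappa\Big(h\varphi+2\sum_aw_ae_a\partial_a\varphi+\Delta\varphi\Big).$$
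We have $\Delta\varphi\in2\mathcal O$, because $j(j-1)$ is always even. By induction, $\Delta^k\kappa/\kappa\in h^k+2\mathcal O$. Evaluating at $Y$ gives
$$\Delta^k\kappa(Y)\in p^k+2\,\mathbb Z[1/\nu].$$
Both $p$ and $\nu$ are odd, so $a_k\ne0$ for every $k$.

**Step 4: size.** Expanding $\Delta^k$ in (8) gives
$$a_k=2^{-k}\sum_{|\beta|=k}w^\beta\,\frac{(2\beta)!}{\beta!}\,\kappa_{2\beta}.$$
The integer $(2\beta)!/\beta!$ is a multiple of $\beta!$.

Let $L_k=\operatorname{lcm}(1,\dots,k)$. By Legendre's formula, the exponent of a prime $l$ in $k!/\beta!$ is
$$\sum_{j\ge1,\ l^j\le k}\Big(\lfloor k/l^j\rfloor-\sum_a\lfloor\beta_a/l^j\rfloor\Big)\le m\lfloor\log_lk\rfloor .$$
So $k!/\beta!$ divides $L_k^m$, which means that $\beta!\in(k!/L_k^m)\mathbb Z$. With Step 2, we get
$$a_k\in\frac{k!}{(32\nu^4)^kL_k^m}\,\mathbb Z .$$
Since $a_k\ne0$, and $L_k\le C^k$ by Chebyshev's estimate, we conclude that $|a_k|\ge c^kk!$. ∎

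### D.3. From one point of a slice to almost every template

Suppose that the action is linear and $\chi=0$. By (F1), the isotropy group of the origin has larger rank than the principal one. A trivial summand does not affect the coefficients. Lemmas D.1 and D.2 therefore provide a point $x$ and a regular $y\in N_x$ with
$$|b^x_k(y)|\ge c^kk!\qquad\text{for all }k\ge1.\tag{9}$$

Define $D$ using the $p$ Lie algebra elements chosen in the proof of Lemma B.4. Then the polynomial $s\mapsto D(x+sy)$ is not identically zero. Choose $s_0>0$, independently of $k$, such that it has no complex zero with $0<|s|\le s_0$.

By Lemma B.3, the function
$$s^{2k-1}b_k(x+sy)=\frac{s^{2k-1}P_k(x+sy)}{D(x+sy)^{9k}}$$
is rational in $s$. By (5), it is holomorphic at $0$, with value $b_k^x(y)$. The maximum principle, (F5) and the bound $\deg P_k\le18pk$ give
$$c^kk!\le C^k\max_{|s|=s_0}|P_k(x+sy)|\le C_1^k\max_B|P_k|\le C_2^k\max_B|b_k| .$$
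This is the lower bound. The upper bound is in Lemma B.3.

Each $P_k$ is a nonzero polynomial map, so almost every $Y$ has all its coefficients nonzero.

Finally, suppose that $(|b_k|/k!)^{1/k}\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a compact set of principal templates with positive measure. This contradicts the lower bound. ∎

## Appendix E. Proofs of Theorems 2.3 and 2.4

**Theorem 2.3.** If $\chi=0$, then $b_2\ne0$ almost everywhere by Theorem 2.2. Adjoint actions do not fall in this case, since their principal isotropy group is a maximal torus.

Suppose that $\chi\ne0$, and put $U=\sum_\alpha m_\alpha\log|\langle\alpha,z\rangle|$. Then
$$\mathcal Lz=\nabla U,\qquad\mathcal L^2z=\nabla\big(\Delta U+\tfrac12|\nabla U|^2\big).$$

The sum of the cross terms in $|\nabla U|^2$ is invariant under the reflections. Multiplied by $\prod_\alpha\langle\alpha,z\rangle$, it becomes a polynomial that is odd under each reflection and has degree less than the number of walls. It therefore vanishes. By (6),
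$$b_2(z)=\frac18\sum_\alpha m_\alpha(2-m_\alpha)\,\frac{\alpha}{\langle\alpha,z\rangle^3}.$$

If some $m_\alpha\ne2$, then $b_2$ has a pole. By Lemma B.3 it is then nonzero almost everywhere. If all $m_\alpha=2$, then $\mathcal L^2z=0$, so $b_k=0$ for all $k\ge2$. Fact (F2) and Theorem 2.1 finish the proof. ∎

**Theorem 2.4.** Lemmas D.1 and D.2 again give (9). By (5), for each $k$ the coefficient $b_k$ is nonzero at the regular point $\operatorname{Exp}_x(sy)$ when $s>0$ is small enough. It is continuous on the regular set, in which the principal points are open and dense. ∎
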